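# A Short Proof of Optimal Bound Propagation for Actively Learning Hemimetrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Singla, Tschiatschek and Krause (2016) learn asymmetric distances among $n$ items from threshold queries by maintaining an interval for every distance. Their central theorem states that the update rule LU-Proj produces the unique tightest valid intervals. We give a short, self-contained proof. It rests on one explicit operation, adding a shortcut to a hemimetric, which both describes the upper bounds and shows that the lower bounds cannot be improved. The proof needs no shortest-path theory, and it replaces the induction over all pivots by an inspection of two passes of the algorithm. We also recover the sample complexity for clustered items with its original constants.

## 1. Introduction

When distances are expensive to observe, the triangle inequality lets an answer about one pair of items restrict many other pairs. Singla et al. (2016) use this to elicit the cost to a user of replacing one item by another. Such costs form a *hemimetric*: they obey the triangle inequality but need not be symmetric.

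**Optimal bounds.** After each query, their algorithm LearnHM tightens a lower and an upper bound matrix with a routine called LU-Proj. Their Theorems 1 and 2 say that the result is optimal: no endpoint can be moved inward without excluding a hemimetric that fits all the answers. Their Theorem 3 bounds the number of queries when the items form clusters.

**Existing arguments.** The original optimality proof uses five lemmas. Two are inductions over pivots, and the one for lower bounds distinguishes nine combinations of updates. For symmetric distances there is an older theory, going back to Dress & Havel (1988), that works with shortest paths in a graph containing two copies of each item. Section 7 compares our proof with both.

### 1.1 Our Approach and Main Contributions

The algorithm and Theorems 1–3 below are due to Singla et al., and we keep their numbering. Our contribution is the proof of Theorems 1 and 2.

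**One construction for both bounds.** The standard formula for inserting an edge into a distance matrix describes the effect of an accepted offer. Applied to a hypothetical offer, it also proves that a lower bound is tight.

**Two passes.** Each inequality that we need the algorithm to achieve is enforced by two of its passes, in either order. One calculation covers the upper and the lower update.

**Explicit witnesses.** We construct consistent hemimetrics that approach each lower bound. This handles the strict inequalities in the data directly, and it supplies a step missing from the original proof (Section 7.1).

## 2. Problem Statement

**Hemimetrics.** The items are $[n]=\{1,\dots,n\}$, and $r>0$ is known. Let $\mathcal D$ be the set of $n\times n$ matrices with
$$D_{i,i}=0,\qquad 0\le D_{i,j}\le r,\qquad D_{i,j}\le D_{i,k}+D_{k,j}\qquad\forall\, i,j,k\in[n].$$
The unknown target is $D^*\in\mathcal D$. Matrix inequalities are entrywise, $\|M\|_1=\sum_{i,j}|M_{i,j}|$, and logarithms have base 2.

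**Queries.** A query $(p,q,c)$ offers a price $c\in[0,r]$ for switching from $p$ to $q$. A hemimetric $D$ *accepts* it if $D_{p,q}\le c$ and *rejects* it otherwise. The learner observes the response of $D^*$. This is the noise-free setting of the three theorems.

**Objective.** Given $0<\epsilon<r$, the learner must find $\hat D\in\mathcal D$ with $|\hat D_{i,j}-D^*_{i,j}|\le\epsilon$ for all $i,j$, using few queries.

## 3. Warmup: Overview of the Proof

### 3.1 The Learner: LearnHM

Initially $L^0=0$, and $U^0$ equals $r$ off the diagonal and $0$ on it. Call $G^t=U^t-L^t$ the matrix of *gaps*. While some gap exceeds $\epsilon$, the next iteration $t$ proceeds as follows.

1. Choose a query $(p,q,c)$ with QClique (Section 5), and copy $(L^{t-1},U^{t-1})$ to $(\widetilde L^t,\widetilde U^t)$.
2. On acceptance, set $\widetilde U^t_{p,q}=\min(U^{t-1}_{p,q},c)$. On rejection, set $\widetilde L^t_{p,q}=\max(L^{t-1}_{p,q},c)$.
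3. Set $(L^t,U^t)=\text{LU-Proj}(\widetilde L^t,\widetilde U^t)$ (Section 4).

The output is the last $U^t$. The offers of QClique lie between the current bounds, so step 2 simply writes $c$, as in the original algorithm. The minimum and maximum let us treat arbitrary queries as well.

### 3.2 Adding a Shortcut

For $U\in\mathcal D$, items $p,q$ and $c\ge0$, define
$$U[p,q,c]_{i,j}=\min\bigl(U_{i,j},\ U_{i,p}+c+U_{q,j}\bigr).\tag{1}$$
This is the cost of going from $i$ to $j$ once a shortcut from $p$ to $q$ is available at price $c$.

Shortening distances preserves all acceptances. So to make the $(i,j)$ distance small, we add a shortcut from $i$ to $j$ and only have to check the rejections. We will see that every price above $L^t_{i,j}$ passes this check.

## 4. LU-Proj: Optimality of the Bounds

The results of this section hold for every sequence of queries. They are proved in Appendix A.

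### 4.1 Valid Bounds

The *version space* $\mathcal D^t$ consists of all $D\in\mathcal D$ that answer the first $t$ queries as $D^*$ does. A pair $(L,U)$ is *valid* at time $t$ if $L\le D\le U$ for every $D\in\mathcal D^t$.

### 4.2 Bounds as Projections

The best bounds solve
$$\min_{L,U}\ \|U-L\|_1\quad\text{subject to $(L,U)$ being valid at time $t$.}\tag{P1}$$
For a matrix $U$, let $\mathcal L(U)$ be the set of matrices $M$ with zero diagonal, $0\le M\le U$, and
$$M_{i,j}\ge\max\bigl(M_{i,k}-U_{j,k},\ M_{k,j}-U_{k,i}\bigr)\qquad\forall\, i,j,k\in[n].\tag{2}$$
Consider the successive projections
$$U^{*t}=\operatorname*{arg\,min}_{U\in\mathcal D,\ U\le\widetilde U^t}\|U-\widetilde U^t\|_1,\tag{P2}$$
$$L^{*t}=\operatorname*{arg\,min}_{L\in\mathcal L(U^{*t}),\ L\ge\widetilde L^t}\|L-\widetilde L^t\|_1.\tag{P3}$$

**Theorem 1.** *Each of P1, P2 and P3 has exactly one solution, and that of P1 is $(L^{*t},U^{*t})$.*

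### 4.3 Function LU-Proj

The routine has two stages. Each makes passes $k=1,\dots,n$, and a pass updates all entries $(i,j)$ in place.

> **U-Proj.** Start from $U=\widetilde U^t$. In pass $k$, set
> $$U_{i,j}\leftarrow\min(U_{i,j},\ U_{i,k}+U_{k,j}).$$
> The result is $U^t$.
>
> **L-Proj.** Start from $L=\widetilde L^t$. In pass $k$, set
> $$L_{i,j}\leftarrow\max(L_{i,j},\ L_{i,k}-U^t_{j,k},\ L_{k,j}-U^t_{k,i}).$$
> The result is $L^t$.

**Theorem 2.** *In every iteration, the output $(L^t,U^t)$ of LU-Proj is the unique solution of P1.*

### 4.4 Geometric Form of the Result

Both theorems follow once we know that $[L^t,U^t]$ is the bounding box of the version space.

**Proposition 1.** *For every $t\ge0$, the matrix $U^t$ is the greatest element of $\mathcal D^t$, and $L^t_{i,j}=\inf_{D\in\mathcal D^t}D_{i,j}$ for all $i,j$.*

## 5. QClique: The Order of Queries

Call a pair of items *settled* if its gaps in both directions are at most $\epsilon$. QClique grows a prefix of the items in which all pairs are settled. It takes the lexicographically first unsettled pair $(a,b)$ with $a>b$. It queries the direction $(a,b)$ if that gap exceeds $\epsilon$, and $(b,a)$ otherwise. The price offered is the midpoint of the current interval.

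## 6. Performance Analysis

The target is *$(r_{\rm in},K)$-clustered* if the items split into $K$ clusters, with distances at most $r_{\rm in}$ within clusters and at least $r_{\rm in}$ between them. The learner is given neither the clusters nor these parameters. The following bounds are proved in Appendix B.

**Theorem 3.** *On an $(r_{\rm in},K)$-clustered target, LearnHM meets the objective after at most*
$$2nK\Bigl\lceil\log\frac r\epsilon\Bigr\rceil+n^2\Bigl\lceil\log\frac{2r_{\rm in}+3\epsilon}{\epsilon}\Bigr\rceil$$
*queries.*

**Quantized distances.** Suppose all distances are multiples of a known $\Delta\in(0,r]$, and take $\epsilon<\Delta$. Whenever a gap lies in $(0,\Delta)$, the learner collapses that interval to the unique multiple of $\Delta$ in it and calls LU-Proj. This costs no query.

**Corollary 1.** *With this rule, a $(0,K)$-clustered target is learned exactly after at most $2nK(\lfloor\log(r/\Delta)\rfloor+1)$ queries.*

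Singla et al. write $\lceil\log(r/\Delta)\rceil$ for the last factor. The two agree unless $r/\Delta$ is a power of two. Some adjustment is necessary, since the ceiling vanishes at $r=\Delta$. We do not revisit their separate $\Omega(nK)$ lower bound or their noisy and accelerated variants.

## 7. Related Work

### 7.1 Learning Hemimetrics

The bounding-box interpretation in Proposition 1 comes from Singla et al. (2016). So does the estimate behind Theorem 3: Appendix B follows their argument, merging two of its cases. Mason et al. (2019) use related triangle bounds to learn nearest neighbor graphs.

The original proof of tightness has a gap. Its Lemma 3 forms the entrywise minimum $M$ of $L^{*t}$ and the lower envelope of the version space, and asserts that $M$ has a strictly smaller P3 objective than $L^{*t}$. If $L^{*t}$ lies below the envelope, however, then $M=L^{*t}$ and there is no contradiction. Step 3 in Appendix A rules out a strict inequality in this case.

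### 7.2 Propagating Triangle Inequalities

The closest earlier work is *bound smoothing* in distance geometry. Dress & Havel (1988) characterize the limits that triangle inequalities impose on symmetric distances confined to intervals; see also Crippen & Havel (1988). Lower limits of the form $\widetilde L_{p,q}-U_{p,i}-U_{j,q}$ belong to that theory. We claim no novelty for them, or for testing a lower limit by shortening an edge. Similar bounds appear in database research (Wang & Shasha, 1990; Augustine et al., 2021; Biswas et al., 2026).

The doubled-graph approach can be adapted to prove Theorem 2. One excludes negative cycles, invokes the correctness of a shortest-path algorithm, relates that algorithm to LU-Proj, constructs hemimetrics attaining the limits, and accounts for the strict constraints. Our proof keeps the construction and uses it twice, which reduces the algorithmic analysis to the elementary Lemmas 1 and 2.

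### 7.3 Incremental Shortest Paths

U-Proj is the algorithm of Floyd (1962), and Brickell et al. (2008) connect shortest paths to decrease-only projections such as P2. Formula (1) is the standard edge-insertion update. Versions of it appear in Chawdhary et al. (2016) and in Kerber & Nigmetov (2019), who also give incremental lower bounds for metrics. It is likewise known that only part of Floyd's computation is needed after a local change (Miné, 2002). None of these results is assumed in our proofs.

## 8. Conclusions

The optimality of LU-Proj comes down to two uses of a shortcut. An accepted offer adds one to the greatest consistent hemimetric, and any further shortcut priced above the current lower bound leaves all responses unchanged. Two passes of the update rule suffice to verify each statement.

## Appendix A. Proof of Theorems 1 and 2

We first prove three lemmas. Throughout, upper bounds only decrease and lower bounds only increase, both within LU-Proj and across iterations.

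**Lemma 1 (Updates are safe).**

*(a) If $D\in\mathcal D$ and $D\le\widetilde U^t$, then $D\le U^t$ and $D\in\mathcal L(U^t)$.*

*(b) If $M\in\mathcal L(U^t)$ and $M\ge\widetilde L^t$, then $M\ge L^t$.*

*Proof.* (a) Each update of U-Proj preserves $D\le U$, because $D_{i,j}\le D_{i,k}+D_{k,j}\le U_{i,k}+U_{k,j}$. Then $D_{i,k}\le D_{i,j}+U^t_{j,k}$ and $D_{k,j}\le U^t_{k,i}+D_{i,j}$, which is (2).

(b) By (2), each update of L-Proj preserves $M\ge L$. ∎

**Lemma 2 (Two passes).** *For all $i,j$ and all $p\ne q$,*
$$U^t_{i,j}\le\widetilde U^t_{i,p}+\widetilde U^t_{p,q}+\widetilde U^t_{q,j},\tag{3}$$
$$\widetilde L^t_{p,q}\le U^t_{p,i}+L^t_{i,j}+U^t_{j,q}.\tag{4}$$

*Proof.* For U-Proj, let $X$ be the running matrix $U$ and let $A=\widetilde U^t$. For L-Proj, let $X=-L$ and let $A$ be the transpose of $U^t$. Write $X^k$ for the value after pass $k$, and $X^0$ for the initial value. In both stages the entries of $X$ never increase, so the update rule gives, for all $u,v$,
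$$X^k_{u,v}\le\min\bigl(A_{u,k}+X^{k-1}_{k,v},\ X^{k-1}_{u,k}+A_{k,v}\bigr).$$
Applying this to passes $p$ and $q$ yields
$$\begin{aligned}
X^n_{i,j}&\le X^p_{i,q}+A_{q,j}\le A_{i,p}+X^0_{p,q}+A_{q,j}&&\text{if }p<q,\\
X^n_{i,j}&\le A_{i,p}+X^q_{p,j}\le A_{i,p}+X^0_{p,q}+A_{q,j}&&\text{if }q<p.
\end{aligned}$$
This is (3) for U-Proj and (4) for L-Proj. ∎

**Lemma 3 (Shortcuts).** *If $U\in\mathcal D$ and $c\ge0$, then $S=U[p,q,c]$ satisfies $S\in\mathcal D$, $S\le U$ and $S_{p,q}\le c$.*

*Proof.* From (1), $0\le S\le U$ and $S_{p,q}\le c$, so only the triangle inequality remains. Put $V_{i,j}=U_{i,p}+c+U_{q,j}$. The sum $S_{i,k}+S_{k,j}$ is either $U_{i,k}+U_{k,j}$, which is at least $U_{i,j}$, or one of
$$U_{i,k}+V_{k,j},\qquad V_{i,k}+U_{k,j},\qquad V_{i,k}+V_{k,j}.$$
These are all at least $V_{i,j}$: the first two by the triangle inequality for $U$, and the third by dropping nonnegative terms. ∎

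**Proof of Proposition 1.**

*Step 1: the bounds are valid.* This holds at $t=0$. If it holds at $t-1$, then every $D\in\mathcal D^t$ satisfies $\widetilde L^t\le D\le\widetilde U^t$, since $D$ lies in $\mathcal D^{t-1}$ and agrees with the new response. Lemma 1(a) and then 1(b) give $L^t\le D\le U^t$.

*Step 2: $U^t\in\mathcal D^t$.* We show $U^t\in\mathcal D$ by induction, starting from $U^0\in\mathcal D$. If $\widetilde U^t=U^{t-1}$, then Lemma 1(a) with $D=U^{t-1}$ gives $U^t=U^{t-1}$.

Otherwise a query $(p,q,c)$ with $p\ne q$ was just accepted, and $\widetilde U^t_{p,q}=c$. By Lemma 3, $S=U^{t-1}[p,q,c]$ is a hemimetric below $\widetilde U^t$, so $S\le U^t$ by Lemma 1(a). Conversely, (3) and $U^t\le\widetilde U^t\le U^{t-1}$ give $U^t\le S$. Hence $U^t=S\in\mathcal D$.

Now $U^t$ accepts every query accepted so far, because upper bounds only decrease. It rejects all the others, because $U^t\ge D^*$ by Step 1.

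*Step 3: the lower bounds are tight.* Fix $i,j$ and any $x>L^t_{i,j}$, and let $W=U^t[i,j,x]$. By Lemma 3, $W\in\mathcal D$ and $W_{i,j}\le x$. Since $W\le U^t$, it accepts every query accepted so far.

If $(p,q,c)$ was rejected, then $p\ne q$ and $\widetilde L^t_{p,q}\ge c$. By Step 2 and (4),
$$U^t_{p,q}>c\qquad\text{and}\qquad U^t_{p,i}+x+U^t_{j,q}>\widetilde L^t_{p,q}\ge c.$$
The smaller of the two left-hand sides is $W_{p,q}$, so $W$ rejects this query too. Thus $W\in\mathcal D^t$. As $x>L^t_{i,j}$ was arbitrary, Step 1 gives $\inf_{D\in\mathcal D^t}D_{i,j}=L^t_{i,j}$. ∎

**Proof of Theorems 1 and 2.** In each problem, the output of LU-Proj is feasible and entrywise at least as good as every feasible point. It is therefore the unique minimizer of the $\ell_1$ objective. The details are as follows.

*P1.* By Proposition 1, $(L,U)$ is valid exactly when $L\le L^t\le U^t\le U$.

*P2.* We have $U^t\in\mathcal D$ and $U^t\le\widetilde U^t$. By Lemma 1(a), every feasible $U$ satisfies $U\le U^t\le\widetilde U^t$. So $U^{*t}=U^t$.

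*P3.* By Lemma 1(a), $\mathcal D^t\subseteq\mathcal L(U^t)$. The conditions defining $\mathcal L(U^t)$ are preserved under entrywise infima, so $L^t\in\mathcal L(U^t)$. Also $L^t\ge\widetilde L^t$. By Lemma 1(b), every feasible $L$ satisfies $\widetilde L^t\le L^t\le L$. So $L^{*t}=L^t$. ∎

## Appendix B. Sample Complexity Analysis

**Proof of Theorem 3.** Gaps never grow, and a midpoint query at least halves the gap it addresses. Hence an ordered pair whose gap is at most $g$ when it is first queried receives at most $\lceil\log(g/\epsilon)\rceil$ queries.

Call the smallest item of each cluster its *leader*, and consider the pairs $a>b$. Those in which $b$ is a leader give at most $2nK$ ordered pairs. For these, take $g=r$.

Otherwise let $e<b$ be the leader of the cluster of $b$. When QClique selects $(a,b)$, the earlier pairs $(b,e)$ and $(a,e)$ are settled. By Appendix A, the current bounds satisfy $U\in\mathcal D$ and $L\in\mathcal L(U)$, so
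$$\begin{aligned}
U_{a,b}&\le U_{a,e}+U_{e,b},& L_{a,b}&\ge L_{a,e}-U_{b,e},\\
U_{b,a}&\le U_{b,e}+U_{e,a},& L_{b,a}&\ge L_{e,a}-U_{e,b}.
\end{aligned}$$
Subtracting within each row gives
$$\max(G_{a,b},G_{b,a})\le\max(G_{a,e},G_{e,a})+U_{b,e}+U_{e,b}.\tag{5}$$
The first term on the right is at most $\epsilon$. Each of the other two is at most $r_{\rm in}+\epsilon$, because $U\le D^*+G$. So $g=2r_{\rm in}+3\epsilon$ works for the remaining ordered pairs, of which there are at most $n^2$.

Summing gives the stated bound. At termination, $U^t\in\mathcal D$ and $0\le U^t_{i,j}-D^*_{i,j}\le G^t_{i,j}\le\epsilon$ for all $i,j$. ∎

**Proof of Corollary 1.** Collapsing an interval to $v$ adds the true constraints $D_{p,q}\le v$ and $D_{p,q}\ge v$, with $p\ne q$, to the version space. The first is an acceptance, and the second is a rejection with a weak inequality. Appendix A applies with $\ge$ in place of $>$ for such rejections.

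Whenever a query is chosen, every gap is zero or at least $\Delta>\epsilon$, so settled pairs are known exactly. With $r_{\rm in}=0$, the right-hand side of (5) therefore vanishes, and a pair $a>b$ is queried only if $b$ is a leader. Each of the at most $2nK$ resulting ordered pairs has gap below $\Delta$ after at most $\lfloor\log(r/\Delta)\rfloor+1$ queries, and is then collapsed. At termination all gaps are zero, so the output is $D^*$. ∎
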